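# Joint Compute-Caching-Communication Control with Deferred Requests: Exact Stability Region and Backlog Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-intensive services combine live streams with objects drawn from databases cached in the network. Cai, Llorca, Tulino and Molisch stated that their DI-DCNC policy is rate stable in the interior of the stability region of any fixed database placement. We prove a stronger guarantee on a larger region. We keep their network model (constant capacities, bounded arrivals, and unlimited packet queues separate from database storage), but allow route selection and object replication to be deferred.

With any positive database replacement rate $\beta$, the stability region is that of a network in which each node simultaneously caches all databases that fit in it individually. A deterministic polynomial-time policy attains this region without knowing the arrival rates. Its mean actual backlog is at most $\bar\lambda T+B/\epsilon$, where $\bar\lambda$ is the total arrival rate, $T$ is the length of a replacement cycle, $\epsilon$ is the capacity slack, and $B$ is an explicit polynomial in the network and traffic parameters. Fixed placement is the case $T=0$.

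The order $1/\beta$ of the first term is necessary whenever no fixed placement supports the demand. The order $1/\epsilon$ of the second is necessary in the worst case. For $K$ equal databases and caches that hold $s<K$ of them, no deterministic polynomial-time policy improves the first term by a factor above $(K-s+1)/(K-s)$ on all instances and horizons, unless P = NP. Finally, we show that DI-DCNC, with its stated priority rule, can be unstable at load $0.606$.

**Index Terms:** Distributed cloud, caching, network control, stability region, strong stability, database replacement.

## 1 Introduction

In applications such as augmented reality, a service function needs two inputs: a live packet from the user, and a static object from a database. Delivering such a service uses computation, caching and communication (3C) resources together. The controller must choose where functions run, which caches supply the objects, how the data travel, and what the caches hold.

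Cai et al. [1] formulated the online version of this problem. Their main result [1, Theorem 2] states that, for a fixed placement $x$, the policy DI-DCNC makes the actual queues rate stable in the interior of a region $\Lambda(x)$. This leaves two questions. Rate stability gives no finite bound on backlog or delay, so can such a bound be achieved? And what throughput is possible when the caches are also controlled?

### 1.1 Related Works

#### 1.1.1 Computation and Communication

Max-weight control and Lyapunov drift analysis [2], [3] underlie the source-routing policies UMW [4] and UCNC [5]. Recently, Li et al. [6] extended this approach to services described by directed acyclic graphs (DAGs) over wireless networks. They prove strong stability of virtual queues and rate stability of actual queues, and do not control caches.

Policies that reconfigure less often as queues grow are studied in [7], [8]. In particular, [7] shows that reconfiguration delay does not shrink the capacity region of a cloud network. For offline job shops, Bertsimas and Sethuraman [9] follow a fluid solution to within an additive constant. Our batch schedule adapts their idea.

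#### 1.1.2 Caching and Communication

The VIP framework [10] gives throughput-optimal forwarding and caching in a virtual plane, assuming that a node can obtain any object in any slot. Making requests wait for data offered on a periodic schedule is familiar from broadcast disks [11]. We apply that idea to cache contents.

#### 1.1.3 Joint 3C Optimization

DECO [12] treats online control of single computations on cached data, and [13] treats static embedding of data-intensive chains. The closest results on replacement are in [1]. Its Proposition 1 describes a region for policies that route each request on arrival. Its Proposition 3 attains that region with a randomized policy built from known arrival rates. The bound obtained there is $O(T/\epsilon)$ on *virtual* queues, for frames of length $T$. The online replacement policies of [1] are heuristics, and its Remark 7 leaves open what can be gained by postponing requests.

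### 1.2 Our Contributions

We allow a policy to choose the route of a request after its arrival, and to replicate its objects at different times. For bounded arrivals and constant capacities, we prove the following.

1. We determine the stability region under any positive replacement rates (Theorem 1). It can exceed both regions of [1] by an arbitrarily large factor.
2. We give a deterministic polynomial-time policy with mean actual backlog at most $\bar\lambda T+B/\epsilon$ over every horizon (Theorem 2). The replacement and congestion terms add instead of multiplying. For a fixed placement, this replaces the conclusion of [1, Theorem 2] by an explicit $O(1/\epsilon)$ bound, under a different policy.
3. We prove a lower bound for all policies, which matches the order of the replacement term whenever no fixed placement supports the demand (Theorem 3). For equal-size databases, we also show that its constant is nearly optimal in the worst case among deterministic polynomial-time policies, unless P = NP (Theorem 4).
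4. We give a counterexample to [1, Theorem 2] as stated in the May 2022 version (Proposition 1). Our proofs do not use that theorem.

Section 2 gives the model and Section 3 the stability region. Section 4 presents the policy, Section 5 the lower bounds, and Section 6 the conclusions. The longer proofs are in the appendices.

## 2 System Model

We write $|v|$ for the $\ell_1$ norm of a vector and $\|v\|$ for its Euclidean norm.

### 2.1 Cache-Enabled Network Model

The network is a directed graph $(\mathcal V,\mathcal E)$. An *interface* is a link or the processor of a node. Interface $e$ performs at most $C_e>0$ units of work per slot.

There are $K$ databases, of sizes $F_k>0$, and node $i$ has storage $S_i\ge0$. A *placement* is a binary array $y=(y_{ik})$. The feasible placements form the set
$$\mathcal X=\Big\{x:\ \sum_kF_kx_{ik}\le S_i\ \text{ for all } i\Big\}.$$

As in [1], databases are downloaded over a separate backhaul. Node $i$ can download at most $\beta_i\ge0$ data units per slot, and partial downloads occupy storage. A database is *resident* in a slot if it is stored in full at the start of that slot. The policy chooses the initial cache contents.

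### 2.2 Data-Intensive Service Model

A client $c\in\mathcal C$ has a source, a destination, and a service with at most $M-1$ functions in sequence. Function $m$ uses database $k_m$. For each input live packet, it consumes $\zeta_m>0$ units of static data and $r_m>0$ units of processing, and produces $\xi_m>0$ output packets. Put $\Xi_m=\prod_{j<m}\xi_j$.

An *efficient route* (ER) specifies three things:

- a processing node for each function;
- simple live paths from the source through these nodes to the destination;
- for each $m$, a simple path to the node executing function $m$ from a node that holds $k_m$.

Let $\mathcal F_c(y)$ be the set of ERs of client $c$ under placement $y$. This is defined even if $y\notin\mathcal X$.

An ER is a partially ordered set of *operations*. At stage $m$, a live hop needs work $\Xi_m$, a static hop needs $\Xi_m\zeta_m$, and processing needs $\Xi_mr_m$. An operation can run only after its predecessors have finished in earlier slots. An interface may share a slot among operations and may spread an operation over several slots. Let $\rho_e^{(c,\sigma)}$ be the total work of ER $\sigma$ at interface $e$.

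### 2.3 Client Model

Client $c$ receives $a_c(t)\in\{0,\dots,A_c\}$ requests in slot $t\ge0$, where $A_c\ge1$. Put
$$A=\sum_cA_c,\qquad \bar\lambda=\sup_t\mathbb E|a(t)|,\qquad a[t,t')=\sum_{\tau=t}^{t'-1}a(\tau).$$

Static objects are specific to their request. An object can be replicated only once its request has arrived, and only at a node where its database is resident. Replication takes no time.

### 2.4 Queuing System

As in [1], packet queues are unlimited and separate from database storage. They start empty. Let $N(t)$ count all requests that arrived before slot $t$ and are unfinished at its start, including deferred requests. Each such request accounts for a bounded amount of queued data, so $N(t)$ controls all the actual queues of [1].

The network is *rate stable* if $N(t)/t\to0$ almost surely. Our performance measure is the mean backlog over the worst horizon,
$$\bar N=\sup_{t\ge1}\frac1t\sum_{\tau<t}\mathbb EN(\tau).$$
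Finiteness of $\bar N$ is strong stability.

## 3 Policy Space and Stability Region

### 3.1 Policy Space

A policy delivers each request along one ER and controls the downloads, subject to Section 2. In [1], the ER is chosen and all objects are replicated on arrival. We drop this restriction: the ER may be chosen later, and each object may be replicated in a different slot.

### 3.2 Network Stability Region

For any placement $y$, let $\Lambda(y)$ be the set of vectors $\lambda\ge0$ for which some $f\ge0$ satisfies
$$\sum_{\sigma\in\mathcal F_c(y)}f_{c\sigma}=\lambda_c\quad\forall c,\qquad \sum_{c,\sigma}\rho_e^{(c,\sigma)}f_{c\sigma}\le C_e\quad\forall e.\tag{1}$$
For $y\in\mathcal X$, this is the region of [1, Theorem 1]. It is closed, convex and downward closed. We call $\lambda$ *interior* to it if $\lambda\in(1-\epsilon)\Lambda(y)$ for some $\epsilon>0$.

Define the placement $\bar x$, which is usually infeasible, by
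$$\bar x_{ik}=\mathbf 1\{F_k\le S_i\}.$$

**Theorem 1.** *Suppose that all $\beta_i>0$ and that arrivals are i.i.d. with mean $\lambda$. If $\lambda\notin\Lambda(\bar x)$, no policy is rate stable. If $\lambda$ is interior to $\Lambda(\bar x)$, the policy of Section 4 with target $\bar x$ is strongly stable and rate stable.*

*Proof.* Only a database with $F_k\le S_i$ can ever be resident at node $i$. Hence the numbers of requests completed in the first $t$ slots form a vector in $t\Lambda(\bar x)$. So $N(t)/t$ is at least the $\ell_1$ distance from $a[0,t)/t$ to $\Lambda(\bar x)$. The first claim follows from the law of large numbers. The second is a special case of Theorem 2. ∎

The region $\Lambda(\bar x)$ contains every $\Lambda(x)$ with $x\in\mathcal X$. It also contains the replacement region of [1, Proposition 1], because $\mathcal F_c(x)\subseteq\mathcal F_c(\bar x)$.

The gap can be arbitrarily large. Take an edge node with processing capacity 1 and room for one of two equal databases. A data center that stores both feeds it over a one-way link of capacity $\kappa$. Two clients of equal rate start and end at the edge node. Each has one function with unit parameters and its own database. In both regions of [1], at least half of the objects cross the link, so the total rate is at most $2\kappa$. In $\Lambda(\bar x)$, the total rate can be 1.

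## 4 Joint Flow and Cache Control

### 4.1 Instability of DI-DCNC

DI-DCNC sends the arrivals of each slot along an ER of minimum virtual-queue weight. Each interface gives priority to packets that have crossed the fewest edges. A live packet paired with its object keeps the count of the live packet [1, Section 4.3].

**Proposition 1.** *There is a network with a fixed placement $x$ and bounded i.i.d. arrivals of mean $\lambda\in0.606\,\Lambda(x)$ on which DI-DCNC has $\limsup_tN(t)/t>0$ with positive probability. Routing ties are resolved in favor of one fixed processing node. If only that node has a processor, there are no routing ties and the same conclusion holds.*

*Proof.* See Appendix C. ∎

The induction in [1, Appendix B] bounds the arrivals with a given hop count by new requests and by earlier-hop packets in the processing and transmission queues. It omits live packets that are waiting for their objects. These can be released in a large burst with high priority. We therefore use a different scheduler.

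### 4.2 Proposed Design

The policy takes a *target placement* $y$ as input. We call $y$ *sustainable* if $y\le\bar x$ and every node $i$ satisfies $\Phi_i\le S_i$ or $\beta_i>0$, where $\Phi_i=\sum_kF_ky_{ik}$. Every $x\in\mathcal X$ is sustainable. So is $\bar x$ when all $\beta_i>0$. A client with $\mathcal F_c(y)=\emptyset$ has rate zero throughout $\Lambda(y)$, and we discard it.

Let $\gamma\ge1$ be an integer with $\rho_e^{(c,\sigma)}\le\gamma C_e$ for all $c,\sigma,e$. Thus $\gamma$ bounds the number of slots that one interface needs for one request. Define
$$D=M|\mathcal V|,\quad P=|\mathcal V|+|\mathcal E|+|\mathcal C|,\quad \Delta=P\gamma+1,\quad \Gamma=(D+1)\Delta .$$
Every precedence chain in an ER has at most $D$ operations.

#### 4.2.1 Database Replacement

If $\Phi_i\le S_i$, node $i$ stores its target databases permanently, and we set $T_i=0$.

Otherwise, let $F_i^*$ be the size of its largest target database. The node permanently stores a maximal set of target databases of total size at most $S_i-F_i^*$. It cycles through the others: it downloads one, holds it for one slot, and evicts it. By maximality, the permanent set has size above $S_i-2F_i^*$. The period is therefore
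$$T_i=\sum_{k\text{ cycled}}\big(\lceil F_k/\beta_i\rceil+1\big)\le\frac{\Phi_i-S_i+2F_i^*}{\beta_i}+2K.\tag{2}$$
Put $T=\max_iT_i$. Every cycled database is resident at least once in any $T$ consecutive slots.

#### 4.2.2 Route Selection and Packet Scheduling

For $b\in\mathbb R_+^{\mathcal C}$, define the congestion
$$z(b)=\min\Big\{z:\ f\ge0,\ \sum_{\sigma\in\mathcal F_c(y)}f_{c\sigma}=b_c\ \ \forall c,\ \ \sum_{c,\sigma}\rho_e^{(c,\sigma)}f_{c\sigma}\le zC_e\ \ \forall e\Big\}.\tag{3}$$

A nonempty batch with $b_c$ requests of client $c$ is scheduled as follows.

1. Take an optimal vertex $(f,z)$ of (3). It has at most $P$ positive entries $f_{c\sigma}$.
2. For each such entry, create positions $j=0,\dots,\lceil f_{c\sigma}\rceil-1$, with start times $\lfloor jz/f_{c\sigma}\rfloor$.
3. Assign the requests of each client to distinct positions of that client. This fixes their ERs.
4. The *level* $l$ of an operation is the largest number of operations that precede it in a chain. If its request has start time $t_0$, its *window* consists of the slots $t_0+l\Delta,\dots,t_0+(l+1)\Delta-1$.
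5. Each interface serves the operations whose windows have opened, earliest deadline first.

**Lemma 1.** *If all objects of the batch have been replicated, this schedule respects precedence and finishes within $\lfloor z(b)\rfloor+D\Delta$ slots.*

*Proof.* See Appendix A.1. ∎

#### 4.2.3 Virtual Queues

Each batch costs a fixed overhead. To pay for it, the policy leaves a fraction $\eta(t)$ of the capacity unused. It reduces this fraction as the queues grow, and so does not need to know the slack.

Keep one virtual queue per client, with $Q(0)=0$. In slot $t$, compute a maximizer $\mu(t)$ of
$$h(t)=\max\{\langle Q(t),\mu\rangle:\ \mu\in\Lambda(y),\ \mu_c\le2A_c\ \ \forall c\},\tag{4}$$
and set
$$\eta(t)=\frac{\Gamma}{2\Gamma+h(t)},\qquad Q(t+1)=[Q(t)+a(t)-u(t)]^+.\tag{5}$$
Here $u(t)$ is $(1-\eta(t))\mu(t)$ with each coordinate rounded down to a multiple of $2^{-\lceil\log_2(1+At)\rceil}$. The rounding serves only to keep the numbers short.

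At the end of slot $t$, the oldest waiting requests of client $c$ are *admitted* until $\lfloor Q_c(t+1)\rfloor$ remain. This is possible because $Q_c(t+1)\le Q_c(t)+a_c(t)$.

#### 4.2.4 The Complete Policy

Frame $n$ consists of the slots in $[t_n,t_{n+1})$, where $t_0=0$, $t_{n+1}=t_n+X_n$ and $X_0=\Gamma$.

> **Algorithm 1 (target placement $y$).**
>
> 1. Run the replacement cycles of Section 4.2.1 at all times.
> 2. In each slot, apply (4)–(5) and admit requests.
> 3. At time $t_{n+1}$, let $b_n$ be the batch admitted in frame $n$. Compute its schedule and set $X_{n+1}=\max\{\Gamma,\lfloor z(b_n)\rfloor+D\Delta\}$.
> 4. Replicate each object of this batch in the first slot from $t_{n+1}$ onward in which its database is resident at the selected cache.
> 5. Execute the schedule in the slots $[t_{n+1}+T,\ t_{n+2}+T)$.

All objects exist when step 5 begins. By Lemma 1, each batch fits in its execution interval, and these intervals are disjoint. Hence the policy is feasible.

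### 4.3 Performance Analysis

#### 4.3.1 Throughput and Backlog

Let $\mathcal H_t$ be the arrival history before slot $t$. We assume that, for some integer $w\ge1$ and some $\epsilon\in(0,\frac12]$,
$$\mathbb E\big[a[t,t+w)\mid\mathcal H_t\big]\in(1-\epsilon)\,w\,\Lambda(y)\qquad\text{for all }t.\tag{6}$$

I.i.d. arrivals with an interior mean satisfy (6) with $w=1$. Arrivals modulated by a finite irreducible Markov chain, with an interior mean, satisfy it for large $w$. The condition also allows popularity to change arbitrarily, provided each window is feasible with slack $\epsilon$.

**Theorem 2.** *Let $y$ be sustainable and let the arrivals satisfy (6). Under Algorithm 1, the network is rate stable and*
$$\bar N\le\bar\lambda\,T+\frac B\epsilon,\qquad B=(\gamma|\mathcal C|+200A)(3wA^2+\Gamma).\tag{7}$$
*The policy is deterministic and does not use $\epsilon$, $w$ or the arrival rates. If $y\in\mathcal X$, it performs no replacement and $T=0$.*

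*Proof.* See Appendix A. ∎

The constant $B$ does not depend on $F_k$, $S_i$ or $\beta_i$.

#### 4.3.2 Complexity

Programs (3) and (4) have one variable per ER. Separation for their duals amounts to finding a minimum-weight ER under nonnegative interface prices. The dynamic program [1, Algorithm 1] does this in polynomial time. By the equivalence of separation and optimization [14], optimal vertices of both programs can be found in polynomial time.

Each $Q_c(t)$ has $O(\log(2+At))$ bits. Hence, for rational data, the decisions of the first $t$ slots are computed in time polynomial in $t$, $A$ and the encoding length of the instance. This is what we mean by a *polynomial-time policy*.

**Remark 1.** The proof of Theorem 2 uses only that a route is a partially ordered set of operations with chains of length at most $D$. It therefore covers DAG services on networks with constant capacities. The policy remains polynomial-time whenever a minimum-weight embedding can be found in polynomial time, as for services of bounded treewidth [15]. We do not treat the wireless links of [6].

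## 5 Limits on Backlog

The order $1/\epsilon$ in (7) is needed even for one processor of unit capacity. Let two unit requests arrive with probability $(1-\epsilon)/2$ in each slot, and none otherwise. The unfinished work dominates a reflected random walk with stationary mean $(1-\epsilon)/(2\epsilon)$. The rest of this section concerns the term $\bar\lambda T$.

### 5.1 Arbitrary Policies

For an integer $\theta\ge1$, define
$$\mathcal X_\theta=\Big\{y\le\bar x:\ \sum_kF_ky_{ik}\le S_i+\beta_i(\theta-1)\ \ \forall i\Big\},\qquad \psi_\theta(\lambda)=\min_{y\in\mathcal X_\theta}\ \min_{\mu\in\Lambda(y)}|\lambda-\mu|.$$
Thus $\psi_\theta(\lambda)$ is the demand left unserved by the best placement with enlarged storage.

**Theorem 3.** *Under every policy, for all $t\ge\theta$ and every $\lambda\ge0$,*
$$N(t)\ge\theta\,\psi_\theta(\lambda)-\big|a[t-\theta,t)-\theta\lambda\big|.\tag{8}$$
*Suppose further that arrivals are i.i.d., with a mean $\lambda$ that is interior to $\Lambda(\bar x)$ but lies in no $\Lambda(x)$, $x\in\mathcal X$. If all $\beta_i=\beta$ and the other data are fixed, then the infimum of $\bar N$ over all policies is $\Theta(1/\beta)$ as $\beta\to0$. Algorithm 1 with target $\bar x$ attains this order.*

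*Proof.* Let $y$ record the databases that are resident at each node in some slot of $[t-\theta,t)$. Each of their data units was either stored at the start of slot $t-\theta$ or downloaded in the next $\theta-1$ slots. Hence $y\in\mathcal X_\theta$.

Let $g$ count, for each client, the requests that both arrive and finish in this interval. Their objects were replicated in the interval and their operations ran in it, so $g\in\theta\Lambda(y)$. Since $N(t)\ge|a[t-\theta,t)-g|$, the triangle inequality gives (8).

For i.i.d. arrivals, $a_c(t)$ has standard deviation at most $A_c/2$. Taking expectations in (8) gives
$$\bar N\ge\theta\psi_\theta(\lambda)-A\sqrt\theta/2 .$$
Let $F_0>0$ be the least amount by which a set of databases exceeds the storage of a node. It exists because $\bar x\notin\mathcal X$. For $\theta=\lceil F_0/\beta\rceil$ we have $\mathcal X_\theta=\mathcal X$, so $\psi_\theta(\lambda)=\psi_1(\lambda)>0$. This gives $\bar N=\Omega(1/\beta)$. The upper bound follows from (2) and (7). ∎

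### 5.2 Polynomial-Time Policies

When some fixed placement supports the demand, cycling through the databases looks wasteful. The next theorem shows that an efficient policy cannot avoid this cost in general. Complexity lower bounds on queue length were obtained for wireless scheduling in [16].

**Theorem 4.** *Fix integers $K>s\ge1$ and $L\ge2$, a rational $\delta\in(0,1)$, and a polynomial $q$ with positive integer coefficients. Consider instances in which:*

- *there are $K$ databases of size $F$, and each node has storage $sF$ or $0$;*
- *all $\beta_i=\beta$, with $F/\beta=q(|\mathcal V|)$;*
- *each client receives one request per slot;*
- *some feasible fixed placement, with at most one database per node, supports $L$ times this demand.*

*Unless P = NP, no deterministic polynomial-time policy guarantees*
$$\bar N\le(1-\delta)\,\bar\lambda\,(K-s)F/\beta$$
*on all such instances. This holds even when $M$ and $\gamma$ are bounded by constants that depend only on $K$, $L$ and $\delta$.*

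*Proof.* See Appendix B. ∎

On these instances, Algorithm 1 with target $\bar x$ has
$$\bar N\le\bar\lambda(K-s+1)(F/\beta+1)+2B .$$
Here $B$ is polynomial in $|\mathcal V|$ and independent of $q$. For $q$ of large enough degree and small $\delta$, the upper and lower bounds therefore agree asymptotically up to the factor $(K-s+1)/(K-s)$, that is, up to one database download.

**Remark 2.** The proof applies to the average backlog over any polynomial horizon of at least $2(K-s)F/(\delta\beta)$ slots. It says nothing about the limiting average alone, since a policy could spend exponentially many slots searching for a placement.

## 6 Conclusions

When requests may be deferred and replacement rates are positive, storage limits throughput only by deciding which individual databases fit at a node. Its remaining effect is on backlog. One polynomial-time policy attains the resulting region with backlog $\bar\lambda T+B/\epsilon$, and gives an explicit backlog bound for fixed placements as a special case.

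The extra throughput has two costs. Requests and replicated objects wait in the packet queues, and Theorem 3 shows that a backlog of order $1/\beta$ is unavoidable. The policy also solves a linear program in each slot, which is more work than the shortest-path computations of [1].

## Appendix A: Backlog under Algorithm 1

### A.1 Proof of Lemma 1

Every position has $j<f_{c\sigma}$, so its start time is at most $\lfloor z\rfloor$. Levels are at most $D-1$. Hence all windows lie in the first $\lfloor z\rfloor+D\Delta$ slots. The window of an operation begins after the windows of its predecessors end. It therefore suffices to show that each interface, considered separately, meets its deadlines.

Fix an interface $e$ and an interval of $v\ge\Delta$ slots. A given operation of $\sigma$ has its window inside this interval only if the start time of its request lies in a certain set of $v-\Delta+1$ consecutive integers. At most $(v-\Delta+1)f_{c\sigma}/z+1$ positions qualify. The work at $e$ with windows inside the interval is thus at most
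$$\sum_{f_{c\sigma}>0}\rho_e^{(c,\sigma)}\Big(\frac{(v-\Delta+1)f_{c\sigma}}z+1\Big)\le(v-\Delta+1+P\gamma)C_e=vC_e.\tag{9}$$
Shorter intervals contain no window.

We finish with the classical deadline argument [17]. Suppose an operation is unfinished after its last slot $d$. Take the longest run of slots ending at $d$ in which $e$ spends its full capacity on operations with deadlines at most $d$. All these operations, and the late one, were released within the run. Otherwise the preceding slot would also belong to the run. Their total work exceeds the capacity of the run, which contradicts (9). ∎

### A.2 Stability of Virtual Queues

**Lemma 2.** *Under (6), for every $t$,*
$$\sum_{\tau<t}\mathbb Eh(\tau)\le\frac{(3wA^2+\Gamma)\,t}\epsilon,\qquad |Q(t)|\le\gamma|\mathcal C|\,h(t).$$

*Proof.* The vector with entry $1/\gamma$ at $c$ and zeros elsewhere is feasible in (4). So $Q_c(t)\le\gamma h(t)$, which gives the second claim.

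Since $|Q(\tau)|\le A\tau$, rounding changes $\langle Q(\tau),u(\tau)\rangle$ by at most 1. Also $\eta(\tau)h(\tau)\le\Gamma$. Hence
$$\langle Q(\tau),u(\tau)\rangle\ge h(\tau)-\Gamma-1 .$$
Using $|a_c(\tau)-u_c(\tau)|\le2A_c$ in (5), we obtain
$$\tfrac12\|Q(\tau+1)\|^2-\tfrac12\|Q(\tau)\|^2\le2A^2+\Gamma+1+\langle Q(\tau),a(\tau)\rangle-h(\tau).\tag{10}$$

Set $Q(\tau)=0$ for $\tau<0$. For $0\le j<w$,
$$\langle Q(\tau),a(\tau)\rangle\le\langle Q(\tau-j),a(\tau)\rangle+jA^2 .$$
Averaging over $j$ and summing over $\tau$ gives
$$\sum_{\tau<t}\langle Q(\tau),a(\tau)\rangle\le\sum_{\tau<t}\Big\langle Q(\tau),\frac{a[\tau,\tau+w)}w\Big\rangle+\frac{(w-1)A^2t}2.\tag{11}$$

By (6) and $\epsilon\le\frac12$, the vector $\mathbb E[a[\tau,\tau+w)\mid\mathcal H_\tau]/((1-\epsilon)w)$ is feasible in (4). The vector $Q(\tau)$ is determined by $\mathcal H_\tau$. So the $\tau$th inner product on the right of (11) has mean at most $(1-\epsilon)\mathbb Eh(\tau)$. Summing (10) now gives
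$$\epsilon\sum_{\tau<t}\mathbb Eh(\tau)\le\Big(2A^2+\Gamma+1+\frac{(w-1)A^2}2\Big)t\le(3wA^2+\Gamma)t .\qquad∎$$

### A.3 Frame Lengths

The number of requests of client $c$ admitted in the slots $[t,t')$ is
$$\lfloor Q_c(t)\rfloor+a_c[t,t')-\lfloor Q_c(t')\rfloor<1+\sum_{\tau=t}^{t'-1}u_c(\tau).\tag{12}$$
In particular, at most $2A$ requests are admitted in any slot.

The function $z$ is monotone, subadditive and positively homogeneous. It is at most 1 on $\Lambda(y)$ and at most $\gamma$ on each unit vector. Let $U_n$ be the sum of $\eta(\tau)$ over frame $n$. Then (12) gives $z(b_n)\le X_n-U_n+\gamma|\mathcal C|$. Since $\gamma|\mathcal C|\le\Delta$ and $U_n\le X_n$,
$$\Gamma\le X_{n+1}\le X_n-U_n+\Gamma\le2X_n.\tag{13}$$

Let $Y(\tau)$ be the length of the frame that contains slot $\tau$.

**Lemma 3.** *On every sample path and for every $t\ge1$,*
$$\sum_{\tau<t}Y(\tau)\le33\,\Gamma t+16\sum_{\tau<t}h(\tau).$$

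*Proof.* Let $W_n$ be the sum of $2\Gamma+h(\tau)=\Gamma/\eta(\tau)$ over frame $n$. By the Cauchy–Schwarz inequality, $U_nW_n\ge\Gamma X_n^2$. We claim that
$$X_{n+1}^3\le X_n^3-\Gamma X_n^2+16\,\Gamma W_n.\tag{14}$$

If $U_n\ge2\Gamma$, then (13) gives $X_{n+1}\le X_n-\Gamma$. So $X_{n+1}^3\le X_n^2(X_n-\Gamma)$, and (14) holds.

If $U_n<2\Gamma$, then $X_n^2\le2W_n$. Since $\Gamma\le X_n$,
$$X_{n+1}^3\le(X_n+\Gamma)^3\le X_n^3+7\Gamma X_n^2\le X_n^3-\Gamma X_n^2+16\,\Gamma W_n .$$
This proves (14).

Let frame $J$ contain slot $t-1$. Sum (14) over $n<J$, and use $X_J^3\ge\Gamma X_J^2$ and $X_0=\Gamma$. This gives
$$\sum_{n=1}^JX_n^2\le16\sum_{n<J}W_n\le32\,\Gamma t+16\sum_{\tau<t}h(\tau).$$
Frame $n\ge1$ contributes at most $X_n^2$ to $\sum_{\tau<t}Y(\tau)$, and frame 0 contributes at most $\Gamma t$. ∎

### A.4 Proof of Theorem 2

At the start of slot $\tau$, at most $|Q(\tau)|$ requests await admission. A request admitted in frame $n$ finishes before time $t_{n+2}+T$. By (13), it is counted in the backlog for at most $T+X_n+X_{n+1}\le T+3X_n$ slots after admission.

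At most $2A$ requests are admitted per slot, and at most $|a[0,t)|$ are admitted before slot $t$. Therefore
$$\sum_{\tau<t}N(\tau)\le\sum_{\tau<t}|Q(\tau)|+T\,|a[0,t)|+6A\sum_{\tau<t}Y(\tau).$$
Lemmas 2 and 3 give
$$\bar N\le\bar\lambda T+(\gamma|\mathcal C|+96A)\frac{3wA^2+\Gamma}\epsilon+198A\Gamma .$$
Since $198A\Gamma\le99A\Gamma/\epsilon$, this proves (7).

For rate stability, fix $\alpha>0$ and suppose that $N(t)\ge\alpha t$ for some $t\in[2^j,2^{j+1})$. The backlog grows by at most $A$ per slot. So it is at least $\alpha t/2$ in at least $\alpha t/(2A)$ slots up to $t$, and
$$\sum_{\tau<2^{j+1}}N(\tau)\ge\frac{\alpha^24^j}{4A}.$$
By Markov's inequality, this event has probability at most $8A\bar N/(\alpha^22^j)$. The Borel–Cantelli lemma gives $\limsup_tN(t)/t\le\alpha$ almost surely. As $\alpha$ is arbitrary, the network is rate stable. ∎

## Appendix B: Hardness of Reducing the Replacement Term

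We use the following form of the Label Cover theorem [18], [19]. An instance is a bipartite graph with a nonempty relation $\Pi_c\subseteq[R]^2$ on each edge $c$. A labeling of the vertices by $[R]$ satisfies $c$ if the labels of its ends form a pair in $\Pi_c$. For every $\kappa>0$ there is a constant $R$ for which it is NP-hard to distinguish two cases:

- **YES:** some labeling satisfies every edge.
- **NO:** every labeling satisfies at most a fraction $\kappa$ of the edges.

Choose the constants
$$\kappa=\frac{\delta}{4K^2},\qquad H=2K^R,\qquad Z=\lceil16HR^2L/\delta\rceil .$$

### B.1 Construction

For each vertex $v$ and each map $g:[R]\to[K]$, create a cache node $(v,g)$ with storage $sF$. All other nodes have no storage. The caches of $v$ will hold a long-code encoding [20] of its label.

There is one service, with $H$ functions and parameters
$$\xi_m=1,\qquad r_m=Z^{H-m},\qquad \zeta_m=Z^m .$$
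Each database occurs exactly $2K^{R-1}$ times among $k_1,\dots,k_H$.

Each edge $c=(v,v')$ becomes a client with its own source and destination. For each $(\alpha,\alpha')\in\Pi_c$, add a *lane*: a directed path from the source to the destination through new nodes $p_1,\dots,p_H$.

For this lane, list the $H$ caches of $v$ and $v'$ as $o_1,\dots,o_H$, so that $g(\alpha)=k_m$ when $o_m=(v,g)$, and $g(\alpha')=k_m$ when $o_m=(v',g)$. This is possible because exactly $K^{R-1}$ maps take a given value at a given label. Add the links $(o_m,p_m)$.

Link $(o_m,p_m)$ has capacity $LZ^m$, and node $p_m$ has processing capacity $LZ^{H-m}$. All other capacities equal $L$. The construction takes polynomial time, and $M$ and $\gamma$ are constants.

The *standard* ER of a lane runs function $m$ at $p_m$, with its object taken directly from $o_m$. It uses a fraction $1/L$ of the capacity of each interface it visits.

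### B.2 Nonstandard Routes

The lanes of client $c$, together with their links from caches, contain at most $4HR^2$ interfaces. We claim that every nonstandard ER of $c$ places work at least $ZC_e/L$ on one of them.

The live stream follows a single lane. No object can reach the source, so each function $m$ runs at the destination or at some $p_j$ of that lane. There are four cases.

- Its object enters the processing node over a lane link. This always happens if the function runs at the destination. The work on that link is $Z^m\ge Z$, and its capacity is $L$.
- It runs at $p_j$ with $j>m$. The work at $p_j$ is $Z^{j-m}/L$ times the capacity.
- It runs at $p_j$ with $j<m$, and the object enters over $(o_j,p_j)$. The work on that link is $Z^{m-j}/L$ times the capacity.
- It runs at $p_m$, and the object enters over $(o_m,p_m)$. The object then originates at $o_m$, since caches have no incoming links.

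If the last case holds for every $m$, the ER is standard. This proves the claim. Hence, in any solution of (1), the nonstandard ERs of a client carry total rate at most
$$4HR^2L/Z\le\delta/4.\tag{15}$$

### B.3 Proof of Theorem 4

In the YES case, let $\ell$ be a labeling that satisfies all edges. Store database $g(\ell(v))$ at $(v,g)$. Each client $(v,v')$ can use the standard ER of lane $(\ell(v),\ell(v'))$ at rate $L$. So the instance belongs to the class in the theorem.

In the NO case, put $\theta=(K-s)F/\beta$ and take any $y\in\mathcal X_\theta$. Every cache misses some database under $y$, because $sF+\beta(\theta-1)<KF$.

Call a label $\alpha$ *available* at $v$ if every cache $(v,g)$ holds $g(\alpha)$ under $y$. Fewer than $K$ labels are available at $v$. Indeed, if $K$ labels were available, some $g$ would map them onto $[K]$, and $(v,g)$ would hold every database.

A client has a standard ER under $y$ only if its relation contains a pair of available labels. Label each vertex independently and uniformly from its available labels, or arbitrarily if it has none. This satisfies each such client with probability at least $K^{-2}$. So these clients form a fraction at most $K^2\kappa=\delta/4$ of all clients.

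By (15), every other client is served at rate at most $\delta/4$. Therefore
$$\psi_\theta(\mathbf 1)\ge(1-\delta/4)^2|\mathcal C|\ge(1-\delta/2)\bar\lambda .$$
Arrivals are deterministic, so (8) gives $N(\tau)\ge(1-\delta/2)\bar\lambda\theta$ for all $\tau\ge\theta$, under every policy. For $t\ge2\theta/\delta$,
$$\frac1t\sum_{\tau<t}N(\tau)\ge(1-\delta/2)^2\,\bar\lambda\theta>(1-\delta)\bar\lambda\theta .$$

Suppose a policy had the guarantee in the theorem. Simulate it for $\lceil2\theta/\delta\rceil$ slots. Answer YES exactly when it stays within its time bound, acts feasibly, and has average backlog at most $(1-\delta)\bar\lambda\theta$. This distinguishes the two cases in polynomial time. ∎

## Appendix C: Instability of DI-DCNC

The example reproduces the alternating starvation of the Rybko–Stolyar network [21].

### C.1 Network and Routes

Take a node $p$ and two directed cycles $p\to\alpha_j\to\omega_j\to p$, for $j=1,2$. The links $e_j=(\alpha_j,\omega_j)$ have capacity 1. Database $j$ is stored only at the first node of a new three-link path that ends at $\alpha_j$. All other links and all processors have capacity 200.

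Client $j$ has source $p$ and destination $\omega_{3-j}$. Its single function uses database $j$, with $\xi=r=1$ and $\zeta=1/100$. In each slot, each client independently receives 100 requests with probability $0.006$, and none otherwise.

Client $j$ has exactly one ER that processes at $p$. It places work $1/100$ on $e_j$ and work 1 on $e_{3-j}$. These ERs load each $e_j$ to $0.606$, and every other interface to a smaller fraction of its capacity.

Every ER of client $j$ places at least these amounts on $e_j$ and $e_{3-j}$. While the ERs through $p$ are used, no other interface receives more than its capacity in virtual work in any slot. All other virtual queues therefore stay at zero. By induction, the ERs through $p$ always have minimum weight, and DI-DCNC selects them.

At the links $e_j$, an object has crossed at least three edges, while an output has crossed two. So outputs have priority. No other link or processor ever builds a queue.

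Call 100 objects a *bundle*. The dynamics are as follows.

- Bundles reach $e_1$ and $e_2$ as independent Bernoulli processes of rate $0.006$.
- In each slot, $e_j$ sends one output of client $3-j$ if it has one. Otherwise it sends one bundle of client $j$, if it has one.
- A bundle sent over $e_j$ in slot $t$ adds 100 outputs at $e_{3-j}$ in slot $t+4$.

### C.2 Growth of the Backlog

Say that slot $t$ is a *peak of height $z$ for client $j$* if $e_j$ is idle in slot $t$ and $z$ outputs are present at $e_{3-j}$. Suppose a stopping time $t$ is a peak of large height $z$, say for client 1. Let $t'$ be the first later slot with no output at $e_2$.

Call a stretch of $v$ slots *typical* if each of $e_1$ and $e_2$ receives between $0.0059v$ and $0.0061v$ bundles in it. We condition on two events:

- all stretches that start just after $t$ and have length at least $z$ are typical;
- if $t'<\infty$, all stretches that start just after $t'$ and have length at least $0.014z$ are typical.

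By Hoeffding's inequality and a union bound, both hold except with probability $O(e^{-c_0z})$, for a constant $c_0>0$.

*First phase.* During $[t,t')$, link $e_2$ sends no bundle. If $t'=\infty$, its bundles accumulate linearly and we are done. Otherwise put $v=t'-t\ge z$.

Only bundles sent over $e_2$ in the three slots before $t$ can produce outputs at $e_1$ during $(t,t']$. They block $e_1$ for at most 300 slots. At most one bundle arrives per slot. So all but at most 400 of the bundles that reach $e_1$ in $(t,t']$ have produced their outputs by $t'$, and these outputs have all been sent. Hence
$$v\ge z+100(0.0059v-400),$$
which gives $v\ge2.4z$ for large $z$. The number $b$ of bundles at $e_2$ in slot $t'$ therefore satisfies
$$b\ge0.0059v\ge0.014z .$$

*Second phase.* Link $e_2$ is busy for at least $b$ slots from $t'$. If it is busy for $v'\ge b$ consecutive slots from $t'$, counting the work available to it gives
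$$v'\le b+100\cdot400+101\cdot0.0061\,v'.$$
For large $z$, this forces $v'\le2.7b$. So $e_2$ first idles at a slot $t''\le t'+2.7b$.

By then all $b$ bundles have crossed $e_2$, and all but at most three have produced their outputs. Thus $t''$ is a peak for client 2. Its height $z'$ satisfies
$$z'\ge100(b-3)-2.7b\ge97b\ge1.3z,\qquad t''-t\le170b+2.7b\le2z'.$$

*Iteration.* A first peak of arbitrarily large height occurs with positive probability. It suffices that client 1 receives requests in many consecutive slots and then pauses, while client 2 receives none.

The heights grow geometrically. If the first is large enough, the failure probabilities of all later rounds sum to less than 1. Hence, with positive probability, either the backlog grows linearly in an endless first phase, or there are peaks at slots $\tau_i$ with heights $z_i\to\infty$ and
$$\tau_i\le\tau_0+2\sum_{l=1}^iz_l\le\tau_0+9z_i .$$
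In both cases $\limsup_tN(t)/t>0$. This proves Proposition 1. ∎
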